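# A Note on the Information Loss of Community Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The community tree of a network records how its clique communities are nested, and the persistent diagram records where the branches of this tree begin and end. We ask how many networks these summaries can tell apart. We prove that the unlabeled community trees of $n$-vertex graphs are as numerous as the graphs themselves, up to a factor of $2^{O(\log^{10}n)}$. For persistent diagrams the factor is $2^{n^{4/3+o(1)}}$, and the exponent $4/3$ is sharp. In particular, each summary takes $2^{(1-o(1))n^2/2}$ values. The proofs plant a small subgraph that copies the rest of the network into the top of the tree.

## 1 Introduction

The clique percolation method (CPM [16]) finds overlapping communities in a network by linking $k$-cliques that share $k-1$ vertices. Chen, Chen, Guo and Banerjee [2] arranged the communities of all orders into a community tree and attached a persistent diagram to it. They bounded the change of the diagram by a quantity called the total star number (TSN). They also proposed the tree as a visualization tool, and left its loss of information for future study. Algorithms for building and updating the tree were given in [8].

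In this paper, we measure the loss by counting: how many different community trees, and how many different persistent diagrams, arise from networks with $n$ vertices? One might expect far fewer than there are networks. The tree names no vertex and no edge, and the diagram of a typical network can be written with $O(\log^4 n)$ bits. We show that, of the roughly $n^2/2$ bits needed to specify a network, trees lose only polylogarithmically many, while diagrams lose $n^{4/3+o(1)}$.

We know of no earlier estimate of either count. The closest work in topological data analysis counts the merge trees that have a given diagram [3, 4], without requiring them to come from a graph of a given size. For other filtrations, [1] studies the power of persistent homology to distinguish graphs, and [11] generates graphs with a prescribed diagram. The clique community persistence of [17] fixes $k$ and varies a weight threshold, so it is a different summary. Our question is analogous to asking how much the spectrum says about a graph [5, 14].

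Several of our tools are classical. Building clique sizes from powers of two goes back to Moon and Moser [15]. We use expander codes [7, 18] through the graph of locally consistent assignments of [6], which was applied to reconfiguration in [10]. We count cliques by the method of Kleitman and Winston [13]. The new ingredient is a subgraph that writes the edges around it, including those incident to itself, into the community tree, while leaving almost all of these edges unconstrained.

## 2 Background

### 2.1 Community trees and persistent diagrams

Graphs are finite, undirected and simple, and $\log$ has base $2$. A *clique* is a set of pairwise adjacent vertices, possibly empty, and $\omega(G)$ is the size of a largest clique. In a *random graph*, each pair of vertices is an edge independently with probability $1/2$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

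Two $k$-cliques are adjacent if they share $k-1$ vertices. A **$k$-community**, or community of **order** $k$, is a connected class of $k$-cliques under this relation. We identify a community with its class of cliques. The $(k-1)$-subsets of these cliques lie in one $(k-1)$-community, its parent. This defines the **community tree** $T(G)$, whose root is the unique $1$-community. We regard $T(G)$ as a rooted tree up to isomorphism, with no labels or sizes on its nodes. A node counts as one of its own descendants.

Following [2], a **component** is the path from a leaf to the root, and its **birth time** is the order of the leaf. When components merge, one with the highest birth time survives. The others receive the order of the merge as their **death time**. The last survivor has death time $1$. The **persistent diagram** $PD(G)$ is the multiset of pairs (death time, birth time).

For two graphs on the same vertices, the **total star number** $TSN(G,G')$ is the sum of the minimum vertex cover sizes of $E(G)\setminus E(G')$ and $E(G')\setminus E(G)$.

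### 2.2 Walks between cliques

**Definition 1.** A **walk** is a sequence of cliques in which each step adds or removes at most one vertex. Its **height** is the size of its smallest clique. For integers $s\le b$, call two cliques with at least $b$ vertices equivalent if a walk of height at least $s$ joins them. Let $\beta_G(s,b)$ be the number of equivalence classes.

Note that $\beta_G(s,b)=0$ if $b>\omega(G)$, and $\beta_G(s,b)=1$ if $b\le0$. The next lemma rests on the standard equivalence between exchanging vertices and adding or removing them [12].

**Lemma 2.** *For $1\le s<b$, the classes counted by $\beta_G(s,b)$ correspond to the $(s+1)$-communities with a descendant of order $b$. Their number is the number of points of $PD(G)$ with death time at most $s$ and birth time at least $b$.*

**Proof.** All $(s+1)$-subsets of a clique lie in one community, so each clique with more than $s$ vertices determines an $(s+1)$-community. A chain of adjacent $(s+1)$-cliques becomes a walk of height at least $s$ when we insert the intersections of consecutive terms. Conversely, take a walk of height at least $s$ between two cliques with more than $s$ vertices, and remove its idle steps. Consecutive terms are nested, and a term of size $s$ lies between two $(s+1)$-cliques that contain it. Hence the community never changes. This proves the first statement.

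Exactly one component through a given $(s+1)$-community has death time at most $s$. Its birth time is the highest order of a descendant of that community. This proves the second statement. $\Box$

## 3 Information loss of community trees

### 3.1 Counting trees and diagrams

Let $\mathcal G_n$ be the set of isomorphism classes of $n$-vertex graphs. It is classical [9, Chapter 9] that
$$|\mathcal G_n|=(1+o(1))\,2^{\binom n2}/n!. \tag{1}$$

**Definition 3.** Let $\mathcal T_n$ and $\mathcal P_n$ be the sets of community trees and persistent diagrams of $n$-vertex graphs. The **information losses** of the two summaries are
$$\mathrm{Loss}_T(n)=\log\frac{|\mathcal G_n|}{|\mathcal T_n|},\qquad \mathrm{Loss}_{PD}(n)=\log\frac{|\mathcal G_n|}{|\mathcal P_n|}.$$

Each loss is the logarithm of the average number of networks per value of the summary. Clearly $0\le \mathrm{Loss}_T(n)\le\mathrm{Loss}_{PD}(n)$.

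**Theorem 4.** *We have*
$$\mathrm{Loss}_T(n)=O(\log^{10}n).$$
*More precisely, for all large $n$ there are a graph $F$ with $O(\log^5n)$ vertices and a decoding rule with the following property. Let $G$ be a random $n$-vertex graph, conditioned to induce $F$ on a fixed vertex set. With high probability, the rule recovers $G$ up to isomorphism from $T(G)$.*

**Theorem 5.** *There are constants $c,C>0$ such that, for all large $n$,*
$$c\,n^{4/3}\le \mathrm{Loss}_{PD}(n)\le C\,n^{4/3}\log^4n.$$

The two upper bounds are proved in the appendices by one construction. We plant a subgraph whose large cliques fall into many well-separated states. In each state, a small part of the remaining network decides the size of the largest clique. An edge of the network therefore raises a recognizable group of branches by one order.

The exponent $4/3$ arises as follows. A planted subgraph with $m$ vertices can reach about $m^2$ positions of the diagram, and the multiplicity at each position can hold about $m$ bits. Storing $n^2$ bits thus takes $m\approx n^{2/3}$, and fixing the subgraph costs $m^2\approx n^{4/3}$ bits. Fixing its edges to the rest of the network would cost $mn\approx n^{5/3}$ bits. We must therefore leave those edges free and record them too.

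The lower bound in Theorem 5 is short, and we prove it now.

**Lemma 6.** *Let $n$ be large and $k=\lfloor n^{2/3}/4\rfloor$.*

*(a) A random $n$-vertex graph has more than $4^k$ cliques with probability at most $e^{-k^2/20}$.*

*(b) For every positive integer $z$, the graphs with at most $2^z$ cliques have at most $2^{z^3}$ different persistent diagrams.*

**Proof.** (a) By Hoeffding's inequality, the probability that some set of $u\ge k$ vertices spans more than $\frac34\binom u2$ edges is at most
$$\sum_{u=k}^n n^u e^{-u(u-1)/16}\le e^{-k^2/20}.$$
Suppose there is no such set. Then every set $U$ with $|U|\ge k$ has a vertex with at most $3|U|/4$ neighbors in $U$.

Let $f(z)$ be the largest number of cliques in a set of at most $z$ vertices. Delete such low-degree vertices one at a time until fewer than $k$ vertices remain. Classifying each clique by its first deleted vertex, if any, gives $f(z)\le 2^k+nf(3z/4)$. Since $f(z)\le2^k$ for $z\le k$, we obtain
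$$f(n)\le (n+1)^{\lceil3\log n\rceil}2^k\le4^k.$$

(b) Such a graph has clique number at most $z$ and fewer than $2^z$ components. Its diagram is given by at most $z^2$ multiplicities, each smaller than $2^z$. $\Box$

**Proof of the lower bound in Theorem 5.** By Lemma 6 with $z=2k$,
$$|\mathcal P_n|\le 2^{n^2/8}+2^{\binom n2}e^{-k^2/20}.$$
The claim follows from (1), because $\log n!=o(n^{4/3})$. $\Box$

### 3.2 Information loss and the star number

We can also ask how much a typical network must be changed before its summary can store it. Call a family of graphs on $\{1,\dots,n\}$ *tree-readable* if nonisomorphic members have different community trees. Let $t_T(n)$ be the least $t$ for which there is a tree-readable family such that at least half of all graphs on $\{1,\dots,n\}$ are within TSN $t$ of a member. Define $t_{PD}(n)$ in the same way with persistent diagrams.

**Corollary 7.** *For all large $n$,*
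$$t_T(n)=O(\log^5n),\qquad \tfrac14n^{2/3}\le t_{PD}(n)=O(n^{2/3}\log^2n).$$

**Proof.** Appendices B and C turn a random graph, with high probability, into a member of a readable family. They overwrite only pairs that meet a fixed set $W$, so the TSN is at most $2|W|$. The sizes of $W$ are $O(\log^5n)$ and $O(n^{2/3}\log^2n)$, respectively.

For the lower bound, take $k$ as in Lemma 6. If $TSN(G,G')\le k$, the graphs agree outside a set of $k$ vertices. So if $G$ has at most $4^k$ cliques, then $G'$ has at most $8^k$. A diagram-readable family contains at most $n!\,2^{27k^3}$ such graphs $G'$, and each is within TSN $k$ of at most $2^{n+kn}$ graphs. This accounts for at most $2^{27n^2/64+o(n^2)}$ graphs. Together with the exceptional graphs of Lemma 6(a), these are fewer than half of all graphs. $\Box$

## 4 Examples

**Networks with the same tree.** All connected triangle-free graphs with at least two vertices have the same community tree, a path with two nodes. An individual tree can therefore come from $2^{\Omega(n^2)}$ networks. By Theorem 4 and Markov's inequality, at least half of the trees in $\mathcal T_n$ come from only $2^{O(\log^{10}n)}$ networks each.

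**Trees with the same diagram.** Start with a $4$-clique and a disjoint triangle. Attach a further triangle at a single vertex, either to the $4$-clique or to the first triangle. Both networks have nine vertices and the diagram $\{(1,4),(1,3),(2,3)\}$, but their trees differ. Theorems 4 and 5 show that, on average, a diagram in $\mathcal P_n$ comes from $2^{n^{4/3+o(1)}}$ trees in $\mathcal T_n$.

**Random networks.** With high probability a random graph has clique number at most $3\log n$. Its diagram then has $O(\log^2n)$ positions, each with multiplicity $2^{O(\log^2n)}$. Thus $2^{O(\log^4n)}$ diagrams account for almost all networks, although there are $2^{(1-o(1))n^2/2}$ diagrams in total.

## 5 Discussion and Future Work

We have determined the number of community trees up to a quasi-polynomial factor, and the information loss of persistent diagrams up to a polylogarithmic factor. In this counting sense, nearly all of the loss occurs in the step from the tree to the diagram. Three questions remain open.

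- **Recovery without a planted subgraph.** Theorem 4 does not show that an unmodified random graph is determined by its community tree. Is $|\mathcal T_n|=(1-o(1))|\mathcal G_n|$?

- **The logarithmic factor.** Is $\mathrm{Loss}_{PD}(n)$ of order exactly $n^{4/3}$? In our construction, one factor $\log^2n$ comes from the switches and another from the twin classes.

- **Sparse networks.** Our constructions use dense graphs. How many community trees come from networks with $n$ vertices and $O(n)$ edges?

## Appendix A. The planted subgraph

Throughout the appendices, $n$ is large, $\ell=\lceil\log n\rceil$ and $g=3\ell$. We name the $n$ vertices by distinct strings in $\{0,1\}^\ell$. For a graph $H$, we write $|H|$ for its number of vertices.

**Ingredients.** Fix integers $h\ge\ell$ and $1\le\lambda<h/3$, and put $r=\lceil(2h+1)/\lambda\rceil$. A *condition* on a string $x\in\{0,1\}^h$ prescribes the values of some of its bits, possibly none. The last $\ell$ bits of $x$ form its *pointer* $v(x)$.

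We are given an *address graph* $A$ and, for each $\rho\in\mathbb Z_3\times\{1,\dots,r\}$, a *display graph* $Y^\rho$. Each vertex of these graphs carries a condition. Let $A_x$ and $Y_x^\rho$ be the subgraphs induced by the vertices whose conditions hold at $x$. Put
$$\Delta=|A|+g+2,\qquad L=4\Big(2^\lambda+\max_\rho|Y^\rho|+|A|+g\Big),\qquad s_0=hL-L/2.$$

**Readers.** To build *reader* $\rho$, take disjoint copies of $A$ and $Y^\rho$. Add an $L$-clique $S_{t,\sigma}$ for each $1\le t\le h$ and $\sigma\in\{0,1\}$. We call $S_{t,0}$ and $S_{t,1}$ the two *sides* of *switch* $t$. Join all these pieces completely to one another, with two exceptions: $S_{t,\sigma}$ is not joined to $S_{t,1-\sigma}$, nor to any vertex whose condition prescribes $x_t=1-\sigma$.

Now replace every vertex outside $A$ by a *twin class*, an independent set of $10\ell$ copies of that vertex. Regard each address vertex as a class of size one. A reader has at most $(2h+1)L$ classes, and a clique contains at most one vertex from each. Divide the classes into $r$ groups of at most $\lambda L$ classes, with all address vertices in the first group.

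**Layers.** For $p\in\mathbb Z_3$, *layer* $p$ is the disjoint union of the readers $(p,1),\dots,(p,r)$, with no edges between them. The *target* of reader $(p,\alpha)$ is the union of the $\alpha$-th groups of all readers in layer $p+1$. Every vertex of a layer lies in exactly one target, and a clique inside a target has at most $\lambda L$ vertices.

Join each vertex $y$ in the target of $\rho$ to all of reader $\rho$, except for the switch sides that contradict the condition $v(x)=y$. There are no other edges between layers. This is unambiguous, because each pair of layers equals $\{p,p+1\}$ for exactly one $p$.

Let $F$ be the resulting graph, $W$ its vertex set, and $O$ the set of the other $n-|W|$ vertices. We have
$$|W|\le 30\,r(2h+1)L\ell, \tag{2}$$
which will be $o(n)$ in both applications.

**Windows.** Let $G$ be an $n$-vertex graph with $G[W]=F$. A *state* is a pair $(\rho,x)$. Its *window* $U_{\rho,x}$ consists of $O$, the copy of $A_x$ in reader $\rho$, and the vertex $v(x)$ if this is a vertex in the target of $\rho$. Put
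$$\omega_{\rho,x}=\omega(G[U_{\rho,x}]),\qquad \kappa_{\rho,x}=hL+\omega_{\rho,x}.$$
We call $G$ *admissible* if the following hold.

- (A1) $\omega(G[O])\le g$.
- (A2) Any two vertices of $O$ have a common neighbor in every twin class.
- (A3) Every window has a maximum clique with at most two vertices in $O$.

Suppose that the pairs inside $O$, and the pairs between $O$ and the twin classes, are random. Then (A1) and (A2) hold with high probability, since
$$n^g2^{-\binom g2}+n^3(3/4)^{10\ell}\to0. \tag{3}$$

**Lemma 8.** *Let $G$ be admissible. Each clique with at least $s_0$ vertices can be assigned a state so that the following hold.*

*(a) The state is constant along any walk of height at least $s_0$.*

*(b) The largest clique with state $(\rho,x)$ has $\kappa_{\rho,x}+\omega(Y^\rho_x)$ vertices.*

*(c) If $s\ge s_0$ and $b\ge s+\Delta$, the number of classes counted by $\beta_G(s,b)$ that have state $(\rho,x)$ is*
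$$\beta_{Y_x^\rho}\big(s-\kappa_{\rho,x},\;b-\kappa_{\rho,x}\big).$$

**Proof.**

**Part I: Assigning states.** Let $K$ be a clique with $|K|\ge s_0$. It meets at most one reader in each layer. Since $3\lambda L+g<s_0$, some reader $\rho$, say in layer $p$, contains more than $\lambda L$ vertices of $K$. These vertices cannot lie in a single target, so $K$ avoids layer $p-1$. The part of $K$ in layer $p+1$ lies in the target of $\rho$ and has at most $\lambda L$ vertices. In particular, $\rho$ is unique.

Suppose that $K$ misses both sides of exactly $z\ge1$ switches of $\rho$. The other switches fix all but at most $z$ bits of the name of any vertex of $K$ in layer $p+1$. The number of such vertices is therefore at most
$$\min(2^z,\lambda L)\le2^\lambda+(z-1)L,$$
as one sees by considering $z\le\lambda$ and $z>\lambda$ separately. Hence
$$|K|\le(h-z)L+2^\lambda+(z-1)L+|Y^\rho|+|A|+g\le hL-\tfrac34L<s_0,$$
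a contradiction.

Thus $K$ meets exactly one side $S_{t,x_t}$ of each switch. This defines $x$, and we give $K$ the state $(\rho,x)$. Nested cliques of size at least $s_0$ receive the same state, which proves (a).

**Part II: Passing to the display.** Fix the state and write $\kappa=\kappa_{\rho,x}$. Every vertex of $K$ lies in the window, or in the twin class of a vertex of $Y_x^\rho$ or of some $S_{t,x_t}$. Let $\pi(K)$ be the clique of $Y^\rho_x$ formed by the vertices whose twin classes meet $K$. Then $|K|\le\kappa+|\pi(K)|$.

By (A3), choose a maximum clique $M$ of the window with $|M\cap O|\le2$. By (A2), choose in every twin class of reader $\rho$ a representative adjacent to all of $M\cap O$. For a clique $Q$ of $Y^\rho_x$, let $\Phi(Q)$ consist of $M$ and the representatives of $Q\cup\bigcup_tS_{t,x_t}$. The vertices of $M\setminus O$ are adjacent to these representatives by construction. So $\Phi(Q)$ is a clique with state $(\rho,x)$, and
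$$|\Phi(Q)|=\kappa+|Q|,\qquad \pi(\Phi(Q))=Q.$$
This proves (b).

**Part III: Counting classes.** The map $\pi$ turns walks of height at least $s$ in this state into walks of height at least $s-\kappa$ in $Y_x^\rho$, and $\Phi$ does the reverse. For (c), it remains to join each $K$ with $|K|\ge b$ to $\Phi(\pi(K))$.

First delete the vertices of $K$ in the window. There are at most $|A|+g+1=\Delta-1$ of them. Next exchange the remaining vertices, one at a time, for their representatives. This is possible because twins have the same neighbors within their reader. Finally add the missing vertices of $\Phi(\pi(K))$. This walk has height at least $b-\Delta\ge s$. $\Box$

## Appendix B. Proof of Theorem 4

**Part I: The construction.** Put $a=10^5\ell$, $h=a+\ell$ and $\lambda=1$. The address graph is the disjoint union of an $a$-clique $B$ and an $(a/5)$-clique $Z$. The $t$-th vertex of $B$ has the condition $x_t=1$, and $Z$ is unconditional. Thus $x$ specifies an arbitrary subset $R\subseteq B$ and a pointer.

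Number the readers $1,\dots,3r$, and let $P_t$ denote a clique with $\Delta+t$ vertices. The display of reader number $q$ is the disjoint union of
$$P_1,\dots,P_h,\qquad P_{h+q},\qquad P_{h+3r+1}.$$
For $t\le h$, the vertices of $P_t$ have the condition $x_t=1$. The last two cliques are unconditional. Here $h,r,\Delta=O(\ell)$ and $L=O(\ell^2)$, so (2) gives $|W|=O(\ell^5)$.

Choose all pairs not contained in $W$ at random. By Hoeffding's inequality and a union bound, the following hold in every reader with high probability.

- (B1) For $d=1,2,3$, any $d$ distinct vertices of $O$ have between $(2^{-d}-0.01)a$ and $(2^{-d}+0.01)a$ common neighbors in $B$.
- (B2) Every vertex of $O$ has at most $0.11a$ neighbors in $Z$.

Assume (A1), (A2), (B1) and (B2). Every clique $K$ in a window then satisfies
$$|K|<\begin{cases}0.14a&\text{if }|K\cap O|\ge3,\\ 0.21a&\text{if }K\cap Z\ne\emptyset,\\ 0.27a&\text{if }|K\cap O|\ge2.\end{cases} \tag{4}$$
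Each window contains $Z$, which has $0.2a$ vertices. So (A3) holds and $G$ is admissible.

**Part II: The tree determines every $\omega_{\rho,x}$.** Consider the nodes of order $s_0+1$ with a descendant of order $hL$. Since $hL-s_0\ge\Delta$ and $hL-\kappa_{\rho,x}\le0$, Lemmas 2 and 8 show that there is exactly one such node for each state.

Take one of them, with unknown state $(\rho,x)$, and consider the subtree of its descendants. By Lemma 8(b), the highest order in this subtree is $\kappa_{\rho,x}+\Delta+h+3r+1$. This reveals $\kappa=\kappa_{\rho,x}$, and hence $\omega_{\rho,x}$.

For $t\ge1$, count the nodes of order $\kappa+2$ in the subtree that have a descendant of order $\kappa+\Delta+t$. By Lemmas 2 and 8(c), the count is $\beta_{Y_x^\rho}(1,\Delta+t)$. This is the number of cliques $P_{t'}$ with $t'\ge t$ that are present in $Y_x^\rho$. The counts show which cliques are present, so they reveal $\rho$ and $x$.

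**Part III: The numbers $\omega_{\rho,x}$ determine the graph.** Fix a reader. For $u\in O$, call $N_u=N(u)\cap B$ the *address* of $u$ at this reader. Call a pointer *null* if it names no vertex of the target.

First take a null pointer and $|R|\ge0.4a$. By (4), we have $\omega_{\rho,x}>|R|$ exactly when $R\subseteq N_u$ for some $u$. By (B1), the addresses have at least $0.49a$ elements and none contains another. They are therefore the maximal sets $R$ with this property, and we obtain the list of all addresses.

Next take a null pointer and $R=N_u\cap N_{u'}$, where $u\ne u'$. Then $|R|\ge0.24a$, and no third vertex of $O$ is adjacent to all of $R$. By (4), we have $\omega_{\rho,x}=|R|+2$ exactly when $uu'$ is an edge.

Finally take $R=N_u$ and a pointer to a target vertex $y$. By (4), we have $\omega_{\rho,x}=|R|+2$ exactly when $uy$ is an edge.

Each reader thus recovers $G[O]$ and the edges between $O$ and its target, with the vertices of $O$ identified by their addresses at that reader. It remains to match the addresses used by different readers. The target of reader $(p,1)$ contains all address vertices of layer $p+1$. So the address of $u$ at reader $(p,1)$ determines its address at every reader of layer $p+1$. Applying this for $p=0,1,2$ matches all the lists. Since the targets cover $W$, we recover $G$ up to a permutation of $O$.

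**Part IV: Counting.** There are $(1-o(1))2^{\binom n2-\binom{|W|}2}$ graphs with $G[W]=F$ that satisfy (A1), (A2), (B1) and (B2). At most $n!$ of them have any given tree. By (1),
$$\mathrm{Loss}_T(n)\le\binom{|W|}2+o(1)=O(\log^{10}n).\qquad\Box$$

## Appendix C. Proof of the upper bound in Theorem 5

A diagram only reveals the sum over all states of the counts in Lemma 8(c). To separate the summands, we need displays with exponentially many maximum cliques that are far apart.

**Lemma 9.** *Let $m=2^\mu$ with $\mu\ge1$, and let $N=2^{12}m$. There is a graph with $O(m)$ vertices, carrying conditions on the binary digits of $i\in\{0,\dots,m-1\}$, with the following property. The subgraph $\Gamma_i$ selected by $i$ has clique number $N$ and exactly $2^i$ maximum cliques. Every walk between two different maximum cliques has height at most $N-2m$.*

**Proof.** Take $2N$ binary variables and $N$ parity checks. Each variable makes eight independent uniform choices of a check. A check requires the variables that chose it, counted with multiplicity, to have even sum.

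Expose the $8w$ choices of a set of $w$ variables in order. Each repeats an earlier choice with conditional probability at most $8w/N$. The probability that some set of size $1\le w\le2m$ has at least $3w$ repeats is at most
$$\sum_{w=1}^{2m}\Big(\frac{2eN}{w}\Big)^w2^{8w}\Big(\frac{8w}N\Big)^{3w}\le\sum_{w\ge1}\Big(\frac e{16}\Big)^w<\frac14.$$
If check $q$ is chosen $d_q$ times, then
$$\mathbb E\sum_q2^{d_q}=N(1+1/N)^{16N}\le e^{16}N.$$
By Markov's inequality, we can fix an outcome with no such set and with $\sum_q2^{d_q}\le2e^{16}N$.

A set of $w$ variables, $1\le w\le2m$, now chooses more than $5w$ different checks, and fewer than $3w$ of them more than once. So every vector of weight $w$ violates at least $w$ checks. In particular, different solutions of the system differ in more than $2m$ places.

Let $\Gamma$ have one vertex for each check together with a satisfying assignment to the variables that chose it. Two vertices are adjacent if their checks differ and their assignments are consistent. Then $|\Gamma|=O(m)$ and $\omega(\Gamma)=N$, and the maximum cliques correspond to the solutions.

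Consider a walk from the clique of a solution $f$ to that of another solution $f'$. Starting from $f$, maintain a vector consistent with the current clique. Just before a vertex is added, flip one at a time the bits on which it disagrees with the vector. The current clique assigns none of these bits, so consistency is preserved. The vector ends at $f'$, so at some moment it has distance exactly $2m$ from $f$. It then violates at least $2m$ checks, and the current clique has at most $N-2m$ vertices.

The solutions form a linear space of dimension at least $N$. Choose a set $I$ of coordinates on which they take every pattern exactly once. Inside $I$, choose disjoint blocks $I_0,\dots,I_{\mu-1}$ with $|I_t|=2^t$. Delete each vertex that assigns $1$ to a coordinate of $I$ outside these blocks. For each remaining vertex, require digit $t$ of $i$ to be $1$ whenever the vertex assigns $1$ to a coordinate of $I_t$. The solutions whose cliques lie in $\Gamma_i$ are free on exactly $i$ coordinates of $I$ and vanish on the rest of $I$. There are $2^i$ of them. $\Box$

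**Proof of the upper bound in Theorem 5.**

**Part I: The windows.** Put $h=2\ell$ and $\lambda=\lfloor\ell/2\rfloor$. For large $n$ we have $r=9$, so there are $27$ readers. Write $x=(u,v)$ with $u,v\in\{0,1\}^\ell$, so that $v$ is the pointer.

The address graph is a clique made of blocks of $g+1$ vertices, one for each
$$(t,t',\sigma,\sigma')\in\{1,\dots,\ell\}^2\times\{0,1\}^2.$$
This block has the condition $u_t=\sigma$, $v_{t'}=\sigma'$. Thus $|A_x|=a:=\ell^2(g+1)$ for all $x$, and $\Delta=O(\ell^3)$.

We also fix the edges between $O$ and the address vertices. In every reader, $w\in O$ is joined to the block $(t,t',\sigma,\sigma')$ exactly when $w_t=\sigma$ or $w_{t'}=\sigma'$. All other pairs not contained in $W$ remain free.

Assume (A1) and (A2). A vertex $w\in O\setminus\{u,v\}$ has $w_t\ne u_t$ and $w_{t'}\ne v_{t'}$ for some $t,t'$. It therefore misses a whole block of $A_x$, and any clique of the window containing $w$ has at most $a-(g+1)+g+1=a$ vertices. The remaining vertices of the window outside $A_x$ form the set
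$$D=(\{u,v\}\cap O)\cup(\{v\}\cap\text{target of }\rho),$$
and they are adjacent to all of $A_x$. Hence (A3) holds, and $\omega_{\rho,x}=a+\omega(G[D])$.

Call the state *informative* if $|D|=2$. In that case
$$\omega_{\rho,x}=a+1+\xi_{\rho,x}, \tag{5}$$
where $\xi_{\rho,x}$ is $1$ if $uv$ is an edge and $0$ otherwise. For the other states, $\omega_{\rho,x}$ does not depend on the free pairs. Every free pair occurs in an informative state, because the targets cover $W$.

**Part II: The displays.** Put $\mu=\lceil(2\ell+5)/3\rceil$ and $m=2^\mu=\Theta(n^{2/3})$. Write $\rho$ with five bits, append $x$, and pad with zeros to length $3\mu$. Read the result as three integers $i,j,k\in\{0,\dots,m-1\}$. Different states give different triples.

The display consists of three pieces, completely joined to one another.

1. The graph of Lemma 9, with its conditions on $i$.
2. A clique containing, for each $0\le t<\mu$, a block of $2^t$ vertices that require digit $t$ of $j$ to be $1$.
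3. Two cliques with no edges between them. Each has $\Delta+1$ unconditional vertices and, for each $0\le t<\mu$, a block of $2^t$ vertices that require digit $t$ of $k$ to be $1$.

Requirements on digits that come from $\rho$ or from the padding are evaluated in advance, and vertices that fail them are deleted. This defines $Y^\rho$, which has $O(m)$ vertices. Hence $L=O(m)$, and (2) gives $|W|=O(n^{2/3}\ell^2)$.

The graph $Y=Y_x^\rho$ is the join of $\Gamma_i$, a $j$-clique, and the disjoint union of two $(\Delta+1+k)$-cliques. It has $2^{i+1}$ maximum cliques, of size
$$\omega(Y)=N+\Delta+1+j+k.$$
A walk between maximum cliques that differ in $\Gamma_i$ must drop by at least $2m$. Changing sides in the third piece requires a drop of $\Delta+1+k$, and this drop suffices. Since $\Delta<m$ for large $n$, we obtain
$$\beta_Y\big(\omega(Y)-\Delta-z,\ \omega(Y)\big)=2^i\big(1+\mathbf 1\{k\ge z\}\big),\qquad z=0,\dots,m. \tag{6}$$

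**Part III: Different graphs have different diagrams.** Let $G\ne G'$ be two choices of the free pairs, both satisfying (A1) and (A2). Let $\xi$ and $\xi'$ be their bits in (5). Among the informative states with $\xi\ne\xi'$, let $J$ be the largest value of $j+k$, and let $\mathcal S$ be the set of those that attain it. Put
$$b=hL+(a+2)+(N+\Delta+1+J).$$
For $0\le z\le m$, Lemma 8(c) applies with $s=b-\Delta-z\ge s_0$.

A state with the same value of $\omega_{\rho,x}$ in both graphs contributes equally to $\beta_G(s,b)$ and $\beta_{G'}(s,b)$. An informative state with $j+k<J$ has no $b$-clique in either graph. A state in $\mathcal S$ has a $b$-clique exactly when its bit is $1$, and it then contributes the quantity (6). Therefore
$$\beta_G(b-\Delta-z,b)-\beta_{G'}(b-\Delta-z,b)=\sum_{\mathcal S}(\xi-\xi')\,2^i\big(1+\mathbf 1\{k\ge z\}\big).$$

Suppose that $PD(G)=PD(G')$. By Lemma 2, the left side vanishes. Subtracting the equations for $z$ and $z+1$ gives
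$$\sum_{\mathcal S:\ k=z}(\xi-\xi')\,2^i=0,\qquad z=0,\dots,m-1.$$
At least one of these sums is nonempty. Its states have the same $j$ and $k$, so their values of $i$ are distinct. A nonempty signed sum of distinct powers of two cannot vanish. This contradiction shows that $PD(G)\ne PD(G')$.

**Part IV: Counting.** The number of fixed pairs is at most
$$\binom{|W|}2+27|A|n=O(n^{4/3}\log^4n).$$
By (3), almost every choice of the free pairs satisfies (A1) and (A2). By Part III, these choices have distinct diagrams. Hence
$$\log|\mathcal P_n|\ge\binom n2-O(n^{4/3}\log^4n),$$
and the bound follows from $|\mathcal G_n|\le2^{\binom n2}$. $\Box$
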